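\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\DW}{\ensuremath{\mathsf{DeWeight}}}
\newcommand{\AMC}{\ensuremath{\mathsf{ApproxMC}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{When Is Dimensionality a Boon?\\ The Cost of Hashing for Discrete Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete integral can be estimated by replacing each weight with a small gadget and running a hashing-based model counter. The reduction \DW{} of Dudek, Fried and Meel does this for all rational weights, with few variables per weight. We ask whether the gadgets themselves make the counter's SAT queries hard, and whether few variables is the right goal. We answer both questions, unconditionally, for solvers whose XOR engine works on the sampling set and reports to the clause engine through explanation clauses.

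If $n$ variables have weight $3/10$, then \emph{every} satisfiable formula needs $2^{\Omega(n)}$ such clauses after \DW{}. For any fixed weight other than $1/2$, so does every formula whose weighted solutions have linear min-entropy. Both bounds follow from a structure theorem: hashing is cheap only if the solution set is close to an affine subspace. Additional variables provably help. For a fixed non-dyadic weight and the empty formula, the best gadget with $m$ hashed variables has cost $2^{\Theta(n/(m2^m))}$, up to a polynomial factor. Yet no gadget of polynomial size is cheap both for the empty formula and for every conjunction of literals.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{discrete integration} we are given a Boolean formula $F$ and a probability $W(x_i)$ for each of $n$ variables, and we want the probability $W(F)$ that independent random values satisfy $F$. Probabilistic inference, network reliability and the quantitative verification of neural networks all lead to such queries. A convenient way to answer them is to remove the weights and call an approximate model counter such as \AMC{}~\cite{CMV16,SGM20}. Chakraborty et al.~\cite{CFMV15} showed how to remove dyadic weights. Dudek, Fried and Meel~\cite{DFM20} lifted this restriction: their reduction \DW{} simulates a weight $p/q$ exactly with $\lceil\log_2\max(p,q-p)\rceil$ fresh variables. They call the outcome a boon of dimensionality, since the larger unweighted instance was easier in their experiments than the weighted one.

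The analysis in~\cite{DFM20} bounds the number of SAT queries and leaves their difficulty open. The same work reports that the method handles about $10^5$ auxiliary variables but only about $100$ weighted ones, and it treats fresh variables as a cost to be minimized. This suggests the following question.
\begin{quote}
\emph{Do the gadgets create hard queries even when $F$ is trivial? If so, how does the hardness depend on the number of variables spent on each weight?}
\end{quote}

The queries of \AMC{} consist of clauses and long random XORs. In the standard solver architecture, an XOR engine performs Gaussian elimination and justifies each propagation or conflict by handing an \emph{explanation clause} to a clause-learning engine~\cite{SNC09,LJN14,SGM20}. Our \emph{cost} counts only these clauses and the solutions found. Both engines have unlimited computing power, and the clause engine may send XORs back for free. Cost is thus a lower bound on running time for every choice of heuristics. The model requires XORs to stay on the sampling set, so it does not cover new variables that name partial sums of an XOR.

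Our first contribution is a structure theorem that applies to every formula, weighted or not. If no affine subspace of the same size as the solution set captures a noticeable part of it, the cost is exponential (Theorem~\ref{thm:main}). When no XORs are sent back, we obtain a characterization: up to logarithmic factors in the exponent and a polynomial factor, the cost is the number of subcubes of at most that size needed to cover the solutions (Theorem~\ref{thm:plain}).

We then show that \DW{} destroys this structure (Theorem~\ref{thm:dw}). With weights such as $3/10$, every satisfiable formula has cost $2^{\Theta(n)}$. With weight $2/3$, the most favorable setting studied in~\cite{DFM20}, the same holds unless a single solution carries a $2^{-o(n)}$ share of the weight. For comparison, the unweighted empty formula has cost $O(n)$.

Finally, we determine what dimensionality buys. For the empty formula and a fixed non-dyadic weight, the best gadget with $m$ hashed variables has cost $2^{\Theta(n/(m2^m))}$, up to a polynomial factor (Theorem~\ref{thm:boon}). Each additional variable therefore takes roughly a square root of the cost, and polynomial cost begins at $m=\log_2 n-2\log_2\log_2 n\pm O(1)$. The boon has a limit: a gadget that is cheap for the empty formula is expensive for a conjunction of literals (Theorem~\ref{thm:lunch}).

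\paragraph{Related work.}
Chandran, Gajjala and Meel~\cite{CGM25} reduce the number of clauses in a weight gadget. Our lower bounds depend only on solution sets, so they are unaffected by the choice of clauses.

The closest work on the difficulty of hashing queries is by Dudek, Meel and Vardi~\cite{DMV17}. They observe exponential running times on random CNF-XOR formulas and prove that the solution space shatters, which is evidence of hardness but not a lower bound. Resolution lower bounds for parity constraints, such as~\cite{CCSS24}, concern formulas that Gaussian elimination solves at once. Counting explanation clauses is a known route to lower bounds for lazy SMT solvers on specific families~\cite{HHK15}. We know of no earlier lower bound for hashing queries with Gaussian elimination that applies to every input formula, and of no earlier trade-off with gadget dimension. Beame and Sun~\cite{BS26} propose a solver that learns disjunctions of parity equations, which is outside our model. The corresponding proof system, resolution over parities, now has exponential lower bounds for other formulas~\cite{Braun26}; see also~\cite{Pang26}.

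Our main proof combines a Gilbert--Varshamov count with the device of passing to a part of a set on which it is well spread, familiar from~\cite{GLMWZ16,ALWZ21}.

\paragraph{Organization.}
Section~\ref{sec:prelims} defines gadgets and cost. Section~\ref{sec:lower} presents the structure theorem and applies it to \DW{}. Section~\ref{sec:padding} gives the trade-off between dimension and cost. Section~\ref{sec:beyond} gives evidence that leaving our solver model does not make the queries easy, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Notations and Preliminaries}\label{sec:prelims}

Logarithms are binary, and $\|a\|$ is the distance from $a$ to the nearest integer. We identify $\{0,1\}^N$ with $\Ftwo^N$. A \emph{flat} is a nonempty affine subspace, and a \emph{subcube} is a flat obtained by fixing some variables.

The formula $F$ is satisfiable. It has weighted variables $x_1,\dots,x_n$ and any number of auxiliary variables, and $R_F\subseteq\{0,1\}^n$ is the projection of its witnesses on the former. Weights $W(x_i)=p_i/q_i\in(0,1)$ are in lowest terms, and $W(\neg x_i)=1-W(x_i)$. A weight is \emph{dyadic} if $q_i$ is a power of two. The weight $W(\sigma)$ of an assignment is the product of the weights of its literals, and $W(F)=\sum_{\sigma\in R_F}W(\sigma)$. The \emph{empty formula} has $R_F=\{0,1\}^n$.

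\paragraph{Gadgets.}
A \emph{gadget} for $x_i$ is a formula over $x_i$ and fresh variables, together with a set $Z_i$ of its variables, called \emph{hashed}, whose values determine $x_i$ in every witness. Let $G_i^b\subseteq\{0,1\}^{Z_i}$ be the projection of the witnesses with $x_i=b$, and let $G_i=G_i^0\cup G_i^1$. We require $|G_i^1|/|G_i|=W(x_i)$. The \emph{dimension} of the gadget is $|Z_i|$, and the gadget is \emph{open} if $x_i\in Z_i$. The conjunction of $F$ and the gadgets has sampling set $\bigcup_i Z_i$, of size $N$, and projected solution set
\[
R=\bigcup_{\sigma\in R_F}\ \prod_{i=1}^n G_i^{\sigma_i}\subseteq\{0,1\}^N,
\qquad |R|=W(F)\prod_{i=1}^n|G_i|.
\]

The \emph{chain formula} $\varphi_{a,m}(y)$ of~\cite{CFMV15} says that the $m$-bit number $y$ is at least $2^m-a$, so it has $a$ witnesses. \DW{} uses the open gadget
\[
(x_i\to\varphi_{p_i,m_i}(y_i))\wedge(\neg x_i\to\varphi_{q_i-p_i,m_i}(y_i)),
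\qquad m_i=\lceil\log\max(p_i,q_i-p_i)\rceil,
\]
with all $m_i+1$ variables hashed. For weight $2/3$ this is the clause $x_i\vee y_i$.

\paragraph{Hashing.}
An iteration of \AMC{} draws a sequence of independent, uniformly random XOR constraints on the sampling set. The \emph{cell} $V_k=\{z:Az=b\}$ is defined by the first $k$ of them. The events $z\in V_k$ are pairwise independent. Hence for a fixed nonempty set $T$, the variable $|T\cap V_k|$ has mean $2^{-k}|T|$ and variance at most its mean, and Chebyshev's inequality gives
\begin{equation}\label{eq:miss}
\Pr[T\cap V_k=\emptyset]\le 2^k/|T|.
\end{equation}
The \emph{final cell} is the first one with $|R\cap V_k|<t$, where the threshold $t\ge1$ depends only on the tolerance. We treat $t$ as a constant. The counter has to list the solutions in the final cell and establish that there are no others. This is also the unsatisfiability claim that a certifying counter has to prove~\cite{TYSMM24}.

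\paragraph{Cost.}
A \emph{dialogue} for $R$ and a cell $V$ is a sequence of constraints on the sampling set, each of one of three kinds.
\begin{itemize}
\item An \emph{explanation} is a clause that holds on every point of $V$ that satisfies the earlier exports.
\item An \emph{export} is an XOR constraint that holds on every point of $R$ that satisfies the earlier clauses of the dialogue.
\item A \emph{blocking clause} excludes a single point, which belongs to $R\cap V$.
\end{itemize}
The dialogue is \emph{complete} if no point of $R$ satisfies all its clauses. It is \emph{plain} if it has no exports. Exports model learned units, equivalences and recovered XORs. Clause learning does not appear, because the clause engine is credited with all consequences of the formula and the clauses so far.

We write $\cost(R,V)$ for the least number of clauses in a complete dialogue, and $\cost(R)$ for its random value at the final cell. We define $\cost_0$ in the same way for plain dialogues. Points can be excluded one at a time, so $1\le\cost\le\cost_0\le|R|$. Both measures are monotone:
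\begin{equation}\label{eq:mono}
V'\subseteq V\quad\Longrightarrow\quad\cost(R,V')\le\cost(R,V),\quad \cost_0(R,V')\le\cost_0(R,V).
\end{equation}
Indeed, the same dialogue works for $V'$, where a clause that blocks a point outside $V'$ counts as an explanation.

\section{From Scattered Sets to Hard Queries}\label{sec:lower}

Consider the empty formula with weights $2/3$. \DW{} produces $R=\{01,10,11\}^n$, and the final cell has about $1.58n$ XORs on $2n$ variables. With high probability they span a code of linear minimum distance. Every clause that they imply is therefore long and excludes an exponentially small part of $R$.

This argument fails for a general formula. A long clause can exclude most of $R$ when many variables are nearly constant, and exports can shorten the XORs. We show that there is only one way in which these effects can help.

Call $R$ \emph{$g$-scattered} if it has a nonempty subset $S$ such that every flat with at most $|R|$ points contains at most $2^{-g}|S|$ points of $S$. Put
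\[
B(g,D,N)=\Bigl(\frac{g}{8D}\Bigr)^{2}\exp\Bigl(\frac{g}{80\log(4N/g)\log(8D/g)}\Bigr).
\]

\begin{theorem}\label{thm:main}
Let $R\subseteq\{0,1\}^N$ be $g$-scattered, where $g\ge8$, and contained in a flat with at most $2^D|R|$ points. Then $\cost(R)\ge B(g,D,N)$ with probability at least $1-2^{1-g/8}$.
\end{theorem}

One may always take $D=N$. In particular, if $N\le mn$ and $g=\gamma n$ for a constant $\gamma>0$, then with probability $1-2^{-\Omega(n)}$,
\begin{equation}\label{eq:linear}
\cost(R)\ge \Omega(m^{-2})\cdot 2^{\Omega(n/\log^2(2m))}.
\end{equation}

The proof selects, before the hash is drawn, a flat $L$ in which $S$ is well spread. Since $R$ is scattered, $L$ is much larger than $R$. The cell therefore meets every large intersection of $L$ with a subcube, and each explanation removes little of $S\cap L$. Until a noticeable part has been removed, every export holds on all of $L$ and is useless there. The proof uses only that the cells are nested and pairwise independent, so changing to another such hash family does not help.

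For plain dialogues the same idea gives bounds in both directions.

\begin{theorem}\label{thm:plain}
Let $\tau$ be the least number of subcubes, each with at most $|R|$ points, whose union contains $R$. Then $\cost_0(R)=O(N\tau)$ with probability at least $0.9$. Conversely, if $g=\log(\tau/(2N))\ge8$, then $\cost_0(R)\ge B(g,N,N)$ with probability at least $1-2^{1-g/8}$.
\end{theorem}

Thus the plain cost is $2^{o(N)}$ exactly when $\tau$ is. For example, an unweighted DNF formula with $s$ terms has cost $O(ns)$.

\paragraph{Gadgets scatter every formula.}
In a flat, the number of ways to choose one block of variables, given the earlier blocks, is a power of two that does not depend on their values. A gadget works by making this number depend on $x_i$. The next lemma measures the mismatch.

\begin{lemma}\label{lem:fibers}
Let $R=\{(u,y_1,\dots,y_n):u\in U,\ y_i\in Y_i(u)\}$, where $U\subseteq\{0,1\}^{N_0}$ and all $Y_i(u)\subseteq\{0,1\}^{N_i}$ are nonempty. Let $a_i(u)=\log|Y_i(u)|$. For every flat $L$ there are integers $r_1,\dots,r_n$ such that
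\[
|R\cap L|^2\le|R|\,|L|\cdot\E\Bigl[2^{-\sum_i|r_i-a_i(u)|}\Bigr],
\]
where $u$ is the first block of a uniform point of $R$. In particular, a power $G^n$ is $g$-scattered for $g=\frac n2\bigl\|\log|G|\bigr\|$.
\end{lemma}

For weight $3/10$, each $a_i$ is $\log3$ or $\log7$, and both are more than $0.192$ away from every integer. The output of \DW{} is therefore $0.096n$-scattered, whatever $F$ is. In general we have the following theorem, in which $1$ counts as a power of two.

\begin{theorem}\label{thm:dw}
Fix $\alpha>0$ and a finite set of rational weights. Let $F$ be any satisfiable formula with $n$ variables weighted from this set, and let $R$ be produced by \DW{}. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] For at least $\alpha n$ indices $i$, neither $p_i$ nor $q_i-p_i$ is a power of two.
\item[(b)] No weight is $1/2$, and $W(\sigma)\le2^{-\alpha n}W(F)$ for every $\sigma\in R_F$.
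\end{enumerate}
Then $\cost(R)=2^{\Theta(n)}$ with probability $1-2^{-\Omega(n)}$, with constants independent of $F$. Under (b), the bound~\eqref{eq:linear} holds for all open gadgets of dimension at most $m$.
\end{theorem}

The two cases match the two experimental settings of~\cite{DFM20}. Random weights from $\{0.1,\dots,0.9\}$ satisfy (a) with high probability, because of $0.3$ and $0.7$. Weights $2/3$ satisfy (b) whenever $W(F)\ge2^{-o(n)}$, and also for every DNF formula whose terms have at most $n/2$ literals.

Some hypothesis is needed. If all weights are $p/q$ and $p$ is a power of two, then $x_1\wedge\dots\wedge x_n$ yields a subcube, which has cost $O(n)$. The case of $q-p$ is symmetric. So for a common weight $p/q$, \DW{} has satisfiable instances of subexponential cost if and only if $p$ or $q-p$ is a power of two.

\section{Cheaper Queries via Padded Gadgets}\label{sec:padding}

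By Theorem~\ref{thm:dw}(b), a gadget of polynomial dimension that is cheap on the empty formula cannot be open, unless the weight is $1/2$. For a dyadic weight $p/2^m$ there is an easy solution: use the gadget $x\leftrightarrow\varphi_{p,m}(y)$ of~\cite{CFMV15} and hash only $y$. Then $R$ is the whole cube. For a non-dyadic weight, $|G_i|$ is a multiple of $q$, so $G_i$ is never a flat. It can, however, come close to one.

For $2^m\ge q$ let $s=\lfloor2^m/q\rfloor$. The \emph{padded gadget} of dimension $m$ is
\[
\varphi_{sq,m}(y)\wedge\bigl(x\leftrightarrow\varphi_{sp,m}(y)\bigr),
\]
with only $y$ hashed. Chain formulas are nested, so it has weight exactly $p/q$. For example, with weight $2/3$ and $m=4$, it keeps $15$ of the $16$ values of $y$, and $10$ of them make $x$ true. The construction is rejection sampling written as a formula, close to the comparator encodings of biased coins in~\cite{VRS19}. What is new is that it is optimal.

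\begin{theorem}\label{thm:boon}
Fix a non-dyadic weight $p/q$. There are constants $c,C>0$ such that the following holds whenever $q\le2^m\le n$. Let $R$ be obtained from the empty formula by using the same gadget of dimension $m$ and weight $p/q$ for all $n$ variables.
\begin{enumerate}
\item[(i)] For every such gadget, $\cost(R)\ge c\cdot2^{cn/(m2^m)}$ with probability at least $0.9$.
\item[(ii)] For the padded gadget, $\cost(R)\le\cost_0(R)\le Cmn\cdot2^{Cn/(m2^m)}$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

So lifting the dyadic restriction has an unavoidable price. It costs either about $\log n$ hashed variables per weight or a superpolynomial number of explanations.

Padding helps beyond the empty formula. Give $x_i$ a padded gadget of dimension $\lceil\log(nq_i)\rceil$. Then $2^N/|R|\le(1+1/n)^n/W(F)$, so the whole cube splits into $O(1/W(F))$ subcubes with at most $|R|$ points each. By Theorem~\ref{thm:plain} the cost is $O(N/W(F))$. For a fixed weight other than $1/2$, every formula with $W(F)\ge n^{-O(1)}$ thus has polynomial cost after padding and exponential cost after \DW{}. Such formulas can also be handled by direct sampling, so one would like a gadget that works for rare events as well. No such gadget exists.

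\begin{theorem}\label{thm:lunch}
Fix a rational weight $w\in(1/2,1)$, dyadic or not. Use any one gadget of weight $w$ and dimension $m$ for all $n$ variables. Then the bound~\eqref{eq:linear} holds for the empty formula or for $x_1\wedge\dots\wedge x_n$, with constants that depend only on $w$.
\end{theorem}

The case $w<1/2$ is symmetric. For gadgets of polynomial dimension the bound is $2^{\Omega(n/\log^2n)}$.

\section{Beyond Explanation-Based Solvers}\label{sec:beyond}

Could a different kind of solver answer these queries quickly? For the empty formula with weights $2/3$, the query is a form of regular syndrome decoding, a problem used in cryptography~\cite{AFS05}. A short rerandomization relates it to ordinary decoding.

\begin{proposition}\label{prop:decode}
Let $n\ge2$, $R=\{01,10,11\}^n$ and $k\le n\log3$. Suppose that some algorithm, given $k$ random XORs, outputs $R\cap V_k$ within time $T$ with probability at least $7/8$. Let $H\in\Ftwo^{k\times2n}$ be uniform, and let $\xi\in\Ftwo^{2n}$ have independent bits that are $1$ with probability $1/\sqrt n$. Then from $(H,H\xi)$ one can compute, in time $T\cdot n^{O(1)}$, a list that contains $\xi$ with probability at least $1/8$.
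\end{proposition}

The final cell typically has $k=n\log3-O(1)$. A polynomial-time solver for such cells would therefore decode random linear codes of rate about $0.21$ from $\Theta(\sqrt n)$ errors. This is the noise regime of Alekhnovich's cryptosystem~\cite{Ale03}, and we know of no polynomial-time algorithm for it.

\section{Conclusion}\label{sec:conc}

A reduction that preserves the answer and adds only linearly many variables can still turn every easy hashing instance into a hard one. What matters is how far the solution set is from an affine subspace. The compact gadgets of \DW{} move it far away. Padded gadgets bring it back for the empty formula, at the best possible rate.

Our results have two limitations. First, they are asymptotic. The constants are too weak to predict running times at $n=100$, and we report no experiments. Second, the unconditional bounds concern dialogues. They do not cover sparse hash families that are not pairwise independent, XORs that involve unhashed variables, or learned disjunctions of parities. Proposition~\ref{prop:decode} applies to any solver for dense XORs, but only as a reduction. We do not know whether the queries for $\{01,10,11\}^n$ need exponential size in resolution over parities.

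\section*{Broader Impact}
This work is theoretical. It does not affect the correctness guarantees of any counter, and it may help users of quantitative verification tools to choose encodings and sampling sets.

\appendix
\section{Full Proofs}

\subsection{Proof for Theorem~\ref{thm:main}}

Let $S\subseteq R$ witness that $R$ is $g$-scattered. Put $d=g/2\ge4$ and $k=\lfloor\log|R|\rfloor+\lfloor d\rfloor$. Define the \emph{excess} of a flat by $\ex(L)=\dim L-k$. A flat with more than $|R|$ points splits into $2^{\ex(L)+\lfloor d\rfloor}$ flats of dimension $\lfloor\log|R|\rfloor$. Hence every flat satisfies
\begin{equation}\label{eq:excess}
|S\cap L|\le2^{\max(\ex(L),0)-d}\,|S|.
\end{equation}
Let $L_0\supseteq R$ be the flat in the hypothesis. By~\eqref{eq:excess} and $k\ge\log|R|$, we have $d\le\ex(L_0)\le\min(D,N)$.

\paragraph{Step 1: a flat in which $S$ is spread.}
Let $\kappa=d/(2\log(4D/d))$, so that $0<\kappa\le d/4$. Choose a flat $L\subseteq L_0$ that maximizes
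\[
|S\cap L|\cdot\max(\ex(L),d/4)^{-\kappa},
\]
and put $S^*=S\cap L$ and $h=\ex(L)$. Comparison with $L_0$ gives
\[
|S^*|\ge\Bigl(\frac{d}{4D}\Bigr)^{\kappa}|S|=2^{-d/2}|S|.
\]
By~\eqref{eq:excess} it follows that $h\ge d/2$. Also $h\le\min(D,N)$.

Let $0<j\le h/2$ be real, and let $L'\subseteq L$ be a flat of codimension at least $j$ in $L$. Since $h-j\ge d/4$, we have $\max(\ex(L'),d/4)\le h-j$. The maximality of $L$ gives
\begin{equation}\label{eq:spread}
|S^*\cap L'|\le(1-j/h)^\kappa|S^*|\le\exp(-\kappa j/h)\,|S^*|.
\end{equation}

\paragraph{Step 2: the cell meets all large sections.}
A \emph{section} is a nonempty intersection of $L$ with a subcube. Let $\lambda=\log(2N/d)\ge1$ and $j=h/(20\lambda)$. A section of codimension $i$ in $L$ is cut out of $L$ by $i$ literals, since redundant literals can be dropped. So the number of sections of codimension at most $j$ is at most $\sum_{i\le j}\binom{2N}{i}\le(2eN/j)^j$.

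The flat $L$ does not depend on the hash. By~\eqref{eq:miss}, each of these sections misses $V_k$ with probability at most $2^{j-h}$. From $h\ge d/2$ we get $N/j\le20\lambda2^\lambda$, and so $\log(4eN/j)\le8+2\lambda\le10\lambda$. The probability that some section of codimension at most $j$ misses $V_k$ is therefore at most
\[
(4eN/j)^j\,2^{-h}\le2^{10\lambda j-h}=2^{-h/2}\le2^{-d/4}.
\]
Moreover, $\Pr[R\cap V_k\ne\emptyset]\le|R|2^{-k}\le2^{2-d}\le2^{-d/4}$. With probability at least $1-2^{1-g/8}$ neither event occurs, and we assume this from now on. Then the final cell contains $V_k$. By~\eqref{eq:mono}, it suffices to bound $\cost(R,V_k)$ from below.

\paragraph{Step 3: short dialogues are incomplete.}
Put $\eta=\exp(-\kappa/(20\lambda))$ and $\theta=\kappa/(2h)\le1/4$. By~\eqref{eq:spread}, a subflat of $L$ of codimension at least $j$ contains at most $\eta|S^*|$ points of $S^*$. Since $h\ge2$, we may also apply~\eqref{eq:spread} with codimension $1$. Thus a proper subflat of $L$ contains at most $e^{-2\theta}|S^*|\le(1-\theta)|S^*|$ points of $S^*$.

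Take a dialogue for $V_k$ with fewer than $\theta/\eta$ clauses. We show by induction along it that every export holds on all of $L$, and that every clause excludes at most $\eta|S^*|$ points of $S^*$.
\begin{itemize}
\item \emph{Explanation.} The earlier exports hold on $L$, so the clause holds on $V_k\cap L$. The points of $L$ that falsify it form the empty set or a section that misses $V_k$. By Step 2, such a section has codimension greater than $j$.
\item \emph{Blocking clause.} A single point of $L$ has codimension $\dim L\ge h>j$.
\item \emph{Export.} More than $(1-\theta)|S^*|$ points of $S^*$ satisfy the earlier clauses, and the export holds on all of them. The subflat of $L$ on which it holds is therefore not proper.
\end{itemize}
At the end, more than $(1-\theta)|S^*|>0$ points of $R$ satisfy all clauses, so the dialogue is not complete. Hence $\cost(R,V_k)\ge\theta/\eta$. Finally,
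\[
\theta\ge\frac{d}{4D\log(4D/d)}\ge\Bigl(\frac d{4D}\Bigr)^2,
\qquad
\frac1\eta=\exp\Bigl(\frac{d}{40\log(2N/d)\log(4D/d)}\Bigr).
\]
Substituting $d=g/2$ gives $B(g,D,N)$.\qed

\subsection{Proof for Theorem~\ref{thm:plain}}\label{app:plain}

\paragraph{Upper bound.}
Let $k=\lfloor\log(|R|/(200t))\rfloor$. If $k<7$, then $\cost_0(R)\le|R|=O(1)$. Otherwise $|R\cap V_k|$ has mean in $[200t,400t)$, and Chebyshev's inequality gives
\begin{equation}\label{eq:level}
\Pr\bigl[t\le|R\cap V_k|\le600t\bigr]\ge0.98.
\end{equation}
On this event the final cell lies in $V_k$, so $\cost_0(R)\le\cost_0(R,V_k)$.

For each subcube $Q$ of the cover, branch on its free variables in order. Stop when the current subcube misses $V_k$ or is a single point of $V_k$. Every internal node contains a point of $V_k$, so this tree has at most $1+N|Q\cap V_k|$ leaves. Exclude each leaf that misses $V_k$ by an explanation, and each leaf in $R\cap V_k$ by a blocking clause. The result is a complete plain dialogue. As $|Q|\le|R|$, its expected length is at most $\tau(1+400tN)$. By Markov's inequality, it exceeds $20$ times this bound with probability at most $0.05$.

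\paragraph{Lower bound.}
Suppose that every nonempty $S\subseteq R$ has more than $2^{-g}|S|$ points in some subcube with at most $|R|$ points. Choose such subcubes greedily. After $i\ge1$ steps, fewer than $2^N\exp(-i2^{-g})$ points of $R$ are uncovered. So $\lceil2^gN\ln2\rceil=\lceil(\tau\ln2)/2\rceil<\tau$ subcubes cover $R$, a contradiction.

Hence $R$ is $g$-scattered with ``subcube'' in place of ``flat''. Repeat the proof of Theorem~\ref{thm:main} with this replacement, with $L_0=\{0,1\}^N$ and $D=N$. A subcube splits into subcubes of any smaller dimension, and its sections and points are subcubes. The only step that needs other flats is the case of an export, which does not occur in a plain dialogue.\qed

\subsection{Proof for Lemma~\ref{lem:fibers}}\label{app:fibers}

Number the blocks $0,\dots,n$. Among the vectors of the linear space parallel to $L$, take those that vanish on the blocks before $i$, and let $r_i$ be the dimension of their projection on block $i$. Then $r_0+\dots+r_n=\dim L$. Once the earlier blocks are fixed, the values of block $i$ that extend to a point of $L$ form the empty set or a flat of dimension $r_i$.

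So at most $2^{r_0}$ values of $u$ occur in $R\cap L$. The number of points of $R\cap L$ with a given $u$ is at most
\[
\prod_{i=1}^n2^{\min(r_i,a_i(u))}
=\Bigl(2^{r_1+\dots+r_n}\cdot2^{\sum_ia_i(u)}\cdot2^{-\sum_i|r_i-a_i(u)|}\Bigr)^{1/2}.
\]
Summing over $u$ and applying the Cauchy--Schwarz inequality gives
\[
|R\cap L|^2\le2^{r_0+\dots+r_n}\sum_{u\in U}2^{\sum_ia_i(u)}\,2^{-\sum_i|r_i-a_i(u)|}.
\]
This is the claim, because $u$ has probability $2^{\sum_ia_i(u)}/|R|$. For the last statement take $N_0=0$, $Y_i=G$ and $S=R$.\qed

\subsection{Proof for Theorem~\ref{thm:dw}}

For open gadgets, $R$ has the form in Lemma~\ref{lem:fibers}, with $U=R_F$ and $a_i(\sigma)=\log|G_i^{\sigma_i}|$. For an integer vector $r$, put $X_r(\sigma)=2^{-\sum_i|r_i-a_i(\sigma)|}$, where $\sigma\in R_F$ has probability $W(\sigma)/W(F)$. We find a constant $\gamma>0$ such that $\E X_r\le2^{-2\gamma n}$ for all $r$. By the lemma, $R$ is then $\gamma n$-scattered with $S=R$, and Theorem~\ref{thm:main} gives~\eqref{eq:linear}. The gadgets of \DW{} have bounded dimension, so for them~\eqref{eq:linear} reads $2^{\Omega(n)}$, while $\cost(R)\le|R|=2^{O(n)}$.

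In case (a), let $\rho>0$ be the least value of $\|\log p\|$ and $\|\log(q-p)\|$ over those weights $p/q$ in the fixed set for which neither is zero. For \DW{}, $a_i(\sigma)$ is $\log p_i$ or $\log(q_i-p_i)$. Hence $X_r(\sigma)\le2^{-\alpha\rho n}$ for every $\sigma$.

In case (b), let $\beta>0$ be the least value of $|\log(p/(q-p))|$ over the weights in the fixed set other than $1/2$. For any gadget, the two possible values of $a_i$ differ by at least $\beta$. So at least one of them is $\beta/2$ or more away from $r_i$. Fix $\ell\ge1$ with $1+2^{-\ell\beta/2}\le2^{\alpha/2}$. By Jensen's inequality,
\[
(\E X_r)^\ell\le\E[X_r^\ell]\le2^{-\alpha n}\sum_{\sigma\in\{0,1\}^n}X_r(\sigma)^\ell
\le2^{-\alpha n}\bigl(1+2^{-\ell\beta/2}\bigr)^n\le2^{-\alpha n/2}.
\]
Thus $\gamma=\alpha/(4\ell)$ works.\qed

\subsection{Proof for Theorem~\ref{thm:boon}}

Here $R=G^n$ for a set $G\subseteq\{0,1\}^m$, and $N=mn$. Put $\nu=n/(m2^m)$.

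\paragraph{Part (i).}
The cost is always at least $1$. By taking $c$ small, we may therefore assume that $\nu$ exceeds a large constant. Let $m'\le m$ be the dimension of the affine hull of $G$, and put $\delta=m'-\log|G|$. Since $q$ divides $|G|$, the number $|G|$ is not a power of two. So $|G|\le2^{m'}-1$, and $\delta\ge2^{-m}$. In both cases below $g\ge\nu/2$, so Theorem~\ref{thm:main} applies with failure probability below $0.1$.

Suppose that $\delta\le1/2$. Then $\|\log|G|\|=\delta$, and Lemma~\ref{lem:fibers} allows $g=\delta n/2$. The affine hull of $R$ allows $D=\delta n$. Since $\log(8m/\delta)\le4m$,
\[
B(g,D,N)=2^{-8}\exp\Bigl(\frac{\delta n}{640\log(8m/\delta)}\Bigr)\ge2^{-8}\exp(\nu/2560).
\]

Suppose that $\delta>1/2$. Choose a set $P\subseteq G$ of $m'+1$ affinely independent points, and let $S=P^n$. Let $L$ be a flat with at most $|R|$ points, and define $r_1,\dots,r_n$ as in Appendix~\ref{app:fibers}. Then $\sum_ir_i\le(m'-1/2)n$. A flat of dimension $r$ contains at most $r+1$ points of $P$, so
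\[
\frac{|S\cap L|}{|S|}\le\prod_{i=1}^n\frac{r_i+1}{m'+1}
\le\exp\Bigl(\sum_{i=1}^n\frac{r_i-m'}{m'+1}\Bigr)\le2^{-n/(4m)}.
\]
We may thus take $g=n/(4m)$ and $D=N$, which gives
\[
B(g,N,N)\ge(32m^2)^{-2}\exp\Bigl(\frac{\nu\,2^m}{320\log^2(32m^2)}\Bigr).
\]
The exponent is $\Omega(\nu m)$, so this is $2^{\Omega(\nu)}$ once $\nu$ exceeds a large constant.

\paragraph{Part (ii).}
We show that the XORs have a basis of short equations, by a standard covering radius argument. Choose $k$ as in Appendix~\ref{app:plain}. As there, we may assume $k\ge7$. The padded gadget has $|G|=sq$ with $s\ge2^m/(2q)$, so
\[
m-\log|G|\le\log(1+1/s)\le3q2^{-m}.
\]
Since $n\ge2^m$, it follows that $N-k+7\le C_0n2^{-m}$, where $C_0=3q+7+\log(400t)$.

Let $j\le N$ be the least integer with $\sum_{i\le j}\binom Ni\ge2^{N-k+7}$. We claim that $j=O(\nu+1)$. If $m<C_0$, this holds because $N=m^22^m\nu$. Otherwise $j_0=\lceil C_0\nu\rceil$ satisfies $j_0\le2n2^{-m}\le N2^{-m}$. Hence
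\[
\binom N{j_0}\ge(N/j_0)^{j_0}\ge2^{mj_0}\ge2^{N-k+7},
\]
and $j\le j_0$.

Let $\mathcal C$ be the row space of $A$. The vectors $u^{\mathsf T}A$ with $u\ne0$ are uniform and pairwise independent. The expected number of them within Hamming distance $j$ of a fixed point is at least $(2^k-1)2^{7-k}\ge64$. By Chebyshev's inequality, that point is farther than $j$ from $\mathcal C$ with probability at most $1/64$. By Markov's inequality, with probability at least $31/32$ more than half of all points are within distance $j$ of $\mathcal C$. Every point is then a sum of two such points, and so is within distance $2j$ of $\mathcal C$. This event and the one in~\eqref{eq:level} hold together with probability at least $0.9$. Assume that they do.

Given $v\in\mathcal C$, walk from $0$ to $v$ by changing one bit at a time. Replace each intermediate point with a word of $\mathcal C$ within distance $2j$. Consecutive words then differ in at most $4j+1$ positions, and their differences sum to $v$. So $\mathcal C$ has a basis of words of weight at most $4j+1$.

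The nonempty cell $V_k$ is therefore defined by at most $N$ equations with at most $4j+1$ variables each. Every such equation is a conjunction of at most $2^{4j}$ clauses, all of which are explanations. After these clauses, only the points of $R\cap V_k$ remain to be blocked. Thus $\cost_0(R)\le\cost_0(R,V_k)\le N2^{4j}+600t$.\qed

\subsection{Proof for Theorem~\ref{thm:lunch}}

Let $G_1$ and $G_1^1$ be the sets of the common gadget. The two formulas give $R=(G_1)^n$ and $R=(G_1^1)^n$. The difference $\log|G_1^1|-\log|G_1|=\log w$ lies in $(-1,0)$. So one of the two logarithms is at least $\|\log w\|/2>0$ away from every integer. By Lemma~\ref{lem:fibers}, the corresponding set is $\gamma n$-scattered with $\gamma=\|\log w\|/4$. Theorem~\ref{thm:main} gives~\eqref{eq:linear}.\qed

\subsection{Proof for Proposition~\ref{prop:decode}}

Split $\xi$ into $n$ pairs of bits. With probability $(1-1/n)^n\ge1/4$ no pair equals $11$, and we condition on this event. For each pair, choose an independent uniform permutation of $\Ftwo^2$ that sends $11$ to $00$. Every permutation of $\Ftwo^2$ is affine, so together they form an invertible map $v\mapsto Mv+u$. The point $z=M\xi+u$ is uniform in $R$.

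From $(H,H\xi)$ compute $A=HM^{-1}$ and $b=H\xi+Au=Az$. The matrix $A$ is uniform and independent of $z$. Let $X=|\{v\in R:Av=b\}|$, and let $\E$ refer to uniform $(A,b)$. Our pair $(A,b)$ has density $X/\E X$ with respect to the uniform distribution. The second moment of this density is at most $1+1/\E X\le2$. By the Cauchy--Schwarz inequality, the algorithm fails on our pair with probability at most $\sqrt{2\cdot\frac18}=\frac12$.

Run it for $T$ steps and apply the inverse of the affine map to its output. Whenever it succeeds, the resulting list contains $\xi$. The overall success probability is at least $\frac14\cdot\frac12=\frac18$.\qed

\end{document}
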